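# Alternating Minimally Informative Likelihoods with Jeffreys' Prior: Breakdown, Chaos and Oscillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan (1997) suggested freeing the minimally informative likelihood from its prior by iteration. One computes the likelihood, replaces the prior by Jeffreys' prior for that likelihood, and repeats until the two reproduce each other. We determine limits to this idea for a real parameter, proper priors, the loss $|x-\theta|^r$ and a fixed multiplier $\lambda$.

On the real line, if $r\ne1$, the iteration can never be carried out twice. For $r=1$ we find all the self-consistent pairs. Up to translation they form a one-parameter family built from the hyperbolic secant. None of them is attracting, because every prior of bounded support leads in finitely many steps to a likelihood free of the parameter. For $r=1$ the iteration also contains the full shift on an interval of symbols, and the Shannon informations of its successive likelihoods can be any sequence of sufficiently small positive numbers.

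For squared error on $[-A,A]$ with $3<2\lambda A^2\le5$, we construct a pair. From an open dense set of priors in a neighborhood of it, the iteration tends to a cycle of period two and does not converge.

## Basic Notations and Definitions

1. A prior is a probability measure. A measure and its Lebesgue density are denoted by the same letter.
2. $y_+=\max(y,0)$. The letters $C$ and $\eta$ denote positive constants which may change from line to line.
3. For positive densities, $\Delta(w,\tilde w)=\sup_\theta|\log w(\theta)-\log\tilde w(\theta)|$. Convergence in $\Delta$ implies convergence in total variation.

# Chapter 1. Introduction

## 1.1 The Likelihood-Prior Pair Problem

The minimally informative likelihood (MIL) of Yuan (1997) minimizes the Shannon information between the parameter and the data, subject to a bound on the Bayes risk. It is built from a prior, whereas Jeffreys' prior is built from a likelihood. For a user who has neither, Section 6.2 of that thesis suggests applying the two constructions in turn, so as to reach a "minimally informative likelihood-prior pair". The suggestion is offered as a topic for further research. If it worked, the prior would no longer be an input to the method.

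For it to work, a pair must exist, and the iteration must find one without careful tuning of the initial prior. We show the following.

- On the line, absolute error is the only power loss for which a pair exists, or even for which two steps can be taken (Theorem 3.1.1).
- Under absolute error the iteration stops if the tails of the initial prior are heavier or lighter than $e^{-\lambda|\theta|}$. In particular, it always stops on a bounded interval (Theorem 3.2.1).
- Under absolute error on the line there is a continuum of pairs, and we list them all (Theorem 3.2.2). Arbitrarily near each pair whose prior has a corner at its mode, the iteration is chaotic (Theorem 3.3.1).
- Under squared error on $[-A,A]$, with $3<2\lambda A^2\le5$, there is a pair near which the typical orbit oscillates forever (Theorem 3.4.1).

## 1.2 Formulation of the Iteration

The parameter space $J$ is $\mathbf R$ or a compact interval, and the sample space is $\mathbf R$. Fix $r>0$ and $\lambda>0$, and let $K(x,\theta)=e^{-\lambda|x-\theta|^r}$. For a prior $w$ and a probability measure $m$, put

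$$Z(\theta)=\int K(x,\theta)\,m(dx),\qquad p(dx|\theta)=\frac{K(x,\theta)\,m(dx)}{Z(\theta)},\qquad c(x)=\int\frac{K(x,\theta)}{Z(\theta)}\,w(d\theta).\tag{1.2.1}$$

We call $m$ *optimal* for $w$, and $p$ an MIL for $w$, if

$$c(x)\le1\quad\text{for all }x.\tag{1.2.2}$$

This is Blahut's (1972) condition for minimizing $I(\Theta,X)+\lambda E|X-\Theta|^r$, and is condition (1.2.1.5) of Yuan (1997). Since $\int c\,dm=1$, it forces $c=1$ almost everywhere for $m$, so $m$ is the marginal of $X$. If $r=1$ or $J$ is bounded, then $c$ is continuous and equals 1 on the whole support of $m$.

An optimal $m$ exists when $\int|\theta|^r\,dw<\infty$. Indeed, by Fatou's lemma $\int\log Z\,dw$ is upper semicontinuous on the vaguely compact set of measures of mass at most one. A maximizer has mass one, and differentiating towards the unit mass at $x$ gives (1.2.2).

If $m$ and $\tilde m$ are both optimal, then

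$$\int(\tilde Z/Z+Z/\tilde Z)\,dw=\int c\,d\tilde m+\int\tilde c\,dm\le2.$$

Hence

$$Z=\tilde Z\quad w\text{-a.e.},\qquad c=\tilde c.\tag{1.2.3}$$

Our results hold for every choice of optimal $m$.

Write $\ell(x,\theta)=\partial_\theta\log K(x,\theta)$. The Fisher information of the MIL, defined for almost every $\theta$, and its Jeffreys integral are

$$\gamma(\theta)=\mathrm{Var}(\ell(X,\theta)\mid\theta)\in[0,\infty],\qquad N=\int_J\sqrt{\gamma(\theta)}\,d\theta.$$

**Definition:** If $0<N<\infty$, let $Tw=\sqrt\gamma/N$ on $J$. The *iteration* is $w_{k+1}=Tw_k$, and $m_k,\gamma_k,N_k$ refer to the MIL for $w_k$. A *pair* is a prior with $Tw=w$, together with its MIL.

The iteration stops if $N=\infty$, since Jeffreys' prior is then improper. It also stops if $m$ is a point mass, since the MIL is then free of $\theta$ and $N=0$.

## 1.3 Some Closed Form Examples

**Example 1.3.1.** Let $J=\mathbf R$ and $r=\lambda=1$. Suppose

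$$w(\theta)\propto\exp\Big(-\int_0^\theta u\Big),\qquad u\text{ nondecreasing},\quad|u|\le1.$$

In the sense of distributions,

$$m:=w-w''=w\,(1-u^2)\,d\theta+w\,du$$

is a finite positive measure. Its Fourier transform is $(1+\xi^2)\hat w(\xi)$, and that of $e^{-|x|}$ is $2/(1+\xi^2)$. So $m$ has mass one, $Z=2w$ and $c\equiv1$.

Thus $m$ is optimal. It is the only optimal measure, by (1.2.3) and Fourier inversion. Here $\ell=\mathrm{sign}(x-\theta)$ has conditional mean $Z'/Z=-u$, so

$$\gamma=1-u^2.\tag{1.3.1}$$

The posterior is $\frac12e^{-|\theta-x|}$. Hence the Bayes risk is 1, and

$$I(\Theta,X)=-\int w\log w-\log(2e).\tag{1.3.2}$$

**Example 1.3.2.** Taking $u=\tanh\theta$ gives

$$w(\theta)=\frac{\operatorname{sech}\theta}{\pi},\qquad p(x|\theta)=\cosh\theta\,\operatorname{sech}^3x\;e^{-|x-\theta|},\qquad\gamma(\theta)=\operatorname{sech}^2\theta.$$

Since $\sqrt\gamma\propto w$, this is a pair.

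# Chapter 2. Information Theory and Other Background

## 2.1 The Rate Distortion Function

The MIL is the optimal test channel of rate distortion theory; see also Yuan and Clarke (1999). For absolute error, the formula $m=w-w''$ is the classical case of equality in the Shannon lower bound (Berger, 1971). Tan and Yao (1975) treated sources for which equality fails.

For squared error and a bounded source, Fix (1978) showed that $m$ has finite support, and Rose (1994) studied how its atoms split as $\lambda$ grows. Zou et al. (2026) analyze the first split, which for the uniform prior on $[-A,A]$ occurs at $2\lambda A^2=3$. The constant 5 of our Theorem 3.4.1 also appears in a moment criterion of theirs. Polyanskiy and Sellke (2025) prove that, for empirical sources, a nondegenerate optimum depends smoothly on the data. Step 2 in the proof of Theorem 3.4.1 is a version of that argument.

These works concern a single optimization. We know of no earlier analysis of the map $T$ or of its fixed points.

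## 2.2 Relation to Reference Priors

For a fixed regular likelihood, Jeffreys' prior asymptotically maximizes the Shannon information (Clarke and Barron, 1994). Lafferty and Wasserman (2001) compute information-maximizing priors iteratively, again with the likelihood fixed. Grünwald and Harremoës (2009) study when the Jeffreys integral of an exponential family is finite, which is related to the case $r=2$ of Lemma 3.1.1.

## 2.3 Other Background

Two other ideas are borrowed. Differentiation acts as a shift on Taylor coefficients, and so has very irregular orbits (MacLane, 1952). Theorem 3.3.1 is a nonlinear analogue, proved with the factorial estimate from Picard's method of successive approximation.

We also use the fact that reweighting the posteriors of an optimal experiment gives an experiment that is optimal for the new prior. This is familiar in the theory of rational inattention (Caplin, Dean and Leahy, 2019).

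# Chapter 3. Main Results on the Iteration

## 3.1 Power Losses on the Line

Let $J=\mathbf R$. We first show that a proper Jeffreys prior can arise only from a prior whose tails are about as light as those of $K$.

**Lemma 3.1.1.** Let $m$ be optimal for $w$, and suppose $N<\infty$. Then there is an $M$ such that, for all large $|\theta|$ and all large $x$,

$$Z(\theta)\le2e^{-\lambda(|\theta|-M)^r},\qquad w\{x\le|\theta|\le x+1\}\le Ce^{-\lambda(x-M)^r}.\tag{3.1.1}$$

**Proof:** The function $K(x,\cdot)$ is absolutely continuous, with $\int|\partial_\theta K|\,d\theta=2$. By Fubini's theorem, $p(B|\theta)$ is locally absolutely continuous for each Borel set $B$, and almost everywhere

$$\Big|\frac{d}{d\theta}p(B|\theta)\Big|=\big|\mathrm{Cov}(1_B(X),\ell(X,\theta)\mid\theta)\big|\le\tfrac12\sqrt{\gamma(\theta)}.$$

Choose $\theta_0$ with $\int_{\theta_0}^\infty\sqrt\gamma\le\frac12$. Then choose $M$ with $p([-M,M]\,|\,\theta_0)\ge\frac34$. It follows that $p([-M,M]\,|\,\theta)\ge\frac12$ for all $\theta\ge\theta_0$. So for large $\theta$,

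$$Z(\theta)\le2\int_{[-M,M]}K(x,\theta)\,m(dx)\le2e^{-\lambda(\theta-M)^r}.$$

For $\theta\in[x,x+1]$ we have $K(x,\theta)\ge e^{-\lambda}$. Hence, for large $x$,

$$1\ge c(x)\ge\tfrac12e^{-\lambda}e^{\lambda(x-M)^r}w([x,x+1]).$$

The left tail is treated in the same way. The bounds remain true when $M$ is increased, so one $M$ serves for both tails. □

**Theorem 3.1.1.** Let $J=\mathbf R$, $r>0$ and $r\ne1$. If $0<N_0<\infty$, then every MIL for $w_1$ has $N_1=\infty$. This holds even if $\lambda$ is changed between the two steps. In particular, there is no pair.

**Proof:** Since $N_0>0$, the measure $m_0$ is not a point mass. Choose disjoint compact intervals $B_1,B_2$ of positive $m_0$ measure. Take $M$ in Lemma 3.1.1 so large that both lie in $[-M,M]$. For large $\theta$,

$$p(B_i|\theta)\ge\tfrac12m_0(B_i)\,e^{-\lambda[(\theta+M)^r-(\theta-M)^r]}\ge\eta e^{-C\theta^{r-1}}.$$

For $x<\theta$ we have $\ell(x,\theta)=-\lambda r(\theta-x)^{r-1}$. Since $r\neq1$, the mean value theorem gives

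$$|\ell(x_1,\theta)-\ell(x_2,\theta)|\ge\eta\theta^{r-2},\qquad x_1\in B_1,\ x_2\in B_2.$$

A variance is half the mean squared difference of two independent copies. Therefore

$$\gamma_0(\theta)\ge\eta\,p(B_1|\theta)\,p(B_2|\theta)\,\theta^{2r-4},$$

and so

$$w_1([x,x+1])\ge\eta x^{r-2}e^{-Cx^{r-1}}=e^{-o(x^r)}.$$

Thus $w_1$ violates (3.1.1) for every positive multiplier, and Lemma 3.1.1 gives $N_1=\infty$. □

## 3.2 Stopping and Pairs under Absolute Error

In this section and the next, $r=1$. By rescaling $x$ and $\theta$ we may take $\lambda=1$ in the proofs. Then $\log Z$ is Lipschitz with constant 1.

**Lemma 3.2.1.** Let $\lambda=1$, and let $m$ be optimal for $w$.

(i) For each $x$ in the support of $m$, both $w([x,\infty))$ and $w((-\infty,x])$ are at least $Z(x)/2$.

(ii) Let $\alpha\le\beta$ be the infimum and supremum of the support of $m$. Then $\gamma=0$ outside $[\alpha,\beta]$. On $(\alpha,\beta)$ there is a right continuous function $s$, with $s(\theta)+\theta$ nondecreasing, such that almost everywhere

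$$-Z'/Z=\tanh s,\qquad\sqrt\gamma=\operatorname{sech}s.$$

(iii) Suppose $w$ has a bounded density. Then $c$ has a locally Lipschitz derivative, and $c''=c-2w/Z$ almost everywhere. On the support of $m$ we have $c=1$ and $c'=0$.

**Proof:** (i) The function $c$ attains its maximum 1 at $x$. Its left derivative there is therefore nonnegative:

$$\int_{[x,\infty)}\frac{K(x,\theta)}{Z(\theta)}\,dw-\int_{(-\infty,x)}\frac{K(x,\theta)}{Z(\theta)}\,dw\ge0.$$

The two integrals sum to 1, so the first is at least $\frac12$. Now use $Z(\theta)\ge K(x,\theta)Z(x)$. The other inequality is symmetric.

(ii) Outside $[\alpha,\beta]$, the variable $\ell=\mathrm{sign}(X-\theta)$ is constant. Inside, put

$$G_-(\theta)=\int_{(-\infty,\theta]}e^x\,dm,\qquad G_+(\theta)=\int_{(\theta,\infty)}e^{-x}\,dm,\qquad s=\tfrac12\log\frac{G_-}{G_+}-\theta.$$

Then $s+\theta$ is nondecreasing and right continuous, and $Z=e^{-\theta}G_-+e^\theta G_+$. Away from the atoms of $m$,

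$$-\frac{Z'}{Z}=\frac{e^{-\theta}G_--e^\theta G_+}{Z}=\tanh s,\qquad\gamma=1-(Z'/Z)^2.$$

(iii) Differentiate twice the identity

$$c(x)=e^{-x}\int_{-\infty}^xe^\theta\frac wZ\,d\theta+e^x\int_x^\infty e^{-\theta}\frac wZ\,d\theta.$$

The points of the support of $m$ are maxima of $c$. □

**Theorem 3.2.1.** Let $r=1$, and put $\Lambda=\limsup_{x\to\infty}e^{\lambda x}w_0\{|\theta|\ge x\}$.

(i) If $\Lambda=\infty$, then $N_0=\infty$.

(ii) If $w_0$ is supported by an interval of length $D$, then $m_k$ is a point mass for some $k\le1+\lambda De^{2\lambda D}$. This holds whether $J$ is bounded or not.

(iii) If $\Lambda=0$, then $m_k$ is a point mass for some finite $k$.

**Proof:** (i) If $N_0<\infty$, summing (3.1.1) over $x,x+1,\dots$ gives $\Lambda<\infty$.

(ii) By Lemma 3.2.1(i), the support of $m_k$ lies in the convex hull of the support of $w_k$. By Lemma 3.2.1(ii), $w_{k+1}$ is carried by the convex hull of the support of $m_k$. So all these hulls have length at most $D$, and the iteration continues until some $m_k$ is a point mass.

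Let $[\alpha,\beta]$ and $[\alpha',\beta']$ be the hulls for $m_k$ and $m_{k+1}$, and suppose neither is a point. Write $w=w_{k+1}=N_k^{-1}\operatorname{sech}s$, where $s$ belongs to $m_k$. Let $Z$ and $c$ belong to $m_{k+1}$. Lemma 3.2.1(i) gives $\alpha<\alpha'<\beta'<\beta$. Put

$$\delta=\max(\alpha'-\alpha,\ \beta-\beta'),\qquad\omega=\min\{w([\alpha,\alpha']),\ w([\beta',\beta])\}>0.$$

Let $\bar w$ be the average of $w$ over $[\alpha',\beta']$. We bound $\bar w$ from both sides.

For the upper bound, note that $c'(\alpha')=c'(\beta')=0$. By Lemma 3.2.1(iii),

$$\int_{\alpha'}^{\beta'}\frac{2w}Z=\int_{\alpha'}^{\beta'}c\le\beta'-\alpha'.$$

With Lemma 3.2.1(i) this yields

$$\bar w\le\tfrac12\max_{[\alpha',\beta']}Z\le\tfrac12e^D\min\{Z(\alpha'),Z(\beta')\}\le e^D\omega.\tag{3.2.1}$$

For the lower bound, choose $\theta_1\in(\alpha,\alpha')$ and $\theta_2\in(\beta',\beta)$ with $w(\theta_i)\ge\omega/\delta$. For $\theta$ between them, the monotonicity of $s+\theta$ gives

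$$s(\theta_1)-D\le s(\theta)\le s(\theta_2)+D.$$

So $|s(\theta)|\le\max_i|s(\theta_i)|+D$. Since $\log\operatorname{sech}$ is Lipschitz with constant 1,

$$\bar w\ge e^{-D}\omega/\delta.\tag{3.2.2}$$

Together, (3.2.1) and (3.2.2) give $\delta\ge e^{-2D}$. So if $m_0,\dots,m_k$ are not point masses, the hull has lost length at least $ke^{-2D}$. Hence $k<De^{2D}$.

(iii) At any point $x$ of the support of $m_0$, Lemma 3.2.1(i) gives

$$w_0\{|\theta|\ge|x|\}\ge\tfrac12Z(x)\ge\tfrac12Z(0)e^{-|x|}.$$

So $m_0$ has bounded support. Either it is a point mass, or (ii) applies to $w_1$. □

In particular, there is no pair on a bounded interval. On the line we can find them all.

**Theorem 3.2.2.** Let $J=\mathbf R$ and $r=1$. A prior belongs to a pair if and only if it is

$$w_{a,\mu}(\theta)\propto\operatorname{sech}\big((\lambda|\theta-\mu|+a)_+\big)\tag{3.2.3}$$

for some real $a$ and $\mu$.

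**Proof:** For (3.2.3), Example 1.3.1 applies with

$$u=\mathrm{sign}(\theta-\mu)\tanh\big((|\theta-\mu|+a)_+\big).$$

Then (1.3.1) gives $Tw_{a,\mu}=w_{a,\mu}$.

Conversely, suppose $Tw=w$. By Lemma 3.2.1(ii), $w$ has a bounded density.

**Step 1:** We show that the support of $m$ is $\mathbf R$.

If the support had a finite supremum $\beta$, then $w([\beta,\infty))=0$ by Lemma 3.2.1(ii). This contradicts Lemma 3.2.1(i). Likewise, the support is unbounded below.

Now suppose $(y_1,y_2)$ is a bounded component of the complement of the support. There $G_-$ and $G_+$ are constant. So, for some $\theta_0$,

$$Z\propto\cosh(\theta-\theta_0),\qquad w\propto\operatorname{sech}(\theta-\theta_0),\qquad\frac{2w}Z=C\operatorname{sech}^2(\theta-\theta_0).$$

The function $d=1-c$ is nonnegative, and $d=d'=0$ at $y_1$ and $y_2$. Between these points,

$$d''=d+C\operatorname{sech}^2(\theta-\theta_0)-1.$$

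The one-sided second derivatives of $d$ at $y_1$ and $y_2$ are nonnegative. So $C\operatorname{sech}^2(\theta-\theta_0)\ge1$ at both ends. By strict log-concavity, this inequality is strict in between. Hence $d''>0$ on $(y_1,y_2)$, which contradicts $d'(y_1)=d'(y_2)$.

**Step 2:** We solve for $w$.

By Step 1, $c\equiv1$, so $w=Z/2$ by Lemma 3.2.1(iii). Thus $\operatorname{sech}s=NZ/2$ almost everywhere, and by right continuity everywhere. It follows that $\sigma=|s|$ is continuous, tends to infinity as $\theta\to\pm\infty$, and is locally Lipschitz on $\{\sigma>0\}$. On that set,

$$\tanh s=-Z'/Z=\sigma'\tanh\sigma,$$

so $\sigma'=\mathrm{sign}\,s$ almost everywhere.

Within a component of $\{\sigma>0\}$, the function $s$ cannot pass from positive to negative, because it has no downward jumps. So on each component $\sigma$ has slope $-1$ and then slope $+1$, where one of the two pieces may be absent.

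A component with a finite left endpoint starts from $\sigma=0$. It therefore has slope $+1$ throughout and extends to $+\infty$. The same reasoning applies to a finite right endpoint.

There remain two possibilities. Either $\sigma>0$ everywhere, and then $\sigma=|\theta-\mu|+a$ with $a>0$. Or $\{\sigma=0\}$ is a compact interval, possibly a point, and $\sigma$ is the distance to it. Since $w\propto\operatorname{sech}\sigma$, both cases give (3.2.3). □

**Comment:** The prior $w_{a,\mu}$ has a corner at its mode if $a>0$, and a flat top if $a<0$. It tends to the Laplace density as $a\to\infty$, and its maximum tends to zero as $a\to-\infty$. By (1.3.2) and continuity, the Shannon information of a pair takes every value in $(0,\infty)$, although the Bayes risk is always $1/\lambda$. So self-consistency does not determine how informative the likelihood is.

Moreover, no pair attracts a total variation neighborhood of itself. Truncating its prior far in the tails gives an orbit that stops, by Theorem 3.2.1(ii).

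## 3.3 Chaotic Orbits under Absolute Error

By (1.3.1), on the priors of Example 1.3.1 the iteration is

$$Tw\propto\sqrt{1-(w'/w)^2}.$$

A pair solves a differential equation, and the iteration is Picard's method for that equation run backwards. Each forward step discards a constant of integration. We show that these constants can be prescribed freely.

Write $\mathbf h=(h_0,h_1,\dots)$ and $S\mathbf h=(h_1,h_2,\dots)$. Sequence spaces carry the product topology.

**Theorem 3.3.1.** Let $J=\mathbf R$ and $r=\lambda=1$, and fix $0<\bar h<1$.

(i) There is a one-to-one map $\Phi$ from $(0,\bar h]^{\mathbf N}$ into the symmetric log-concave priors, continuous for $\Delta$, such that

$$T\Phi(\mathbf h)=\Phi(S\mathbf h).$$

If $w_0=\Phi(\mathbf h)$, then $\gamma_k(\theta)\to h_k^2$ as $\theta\to0$, for every $k$. The constant sequence with value $\operatorname{sech}a\le\bar h$, where $a>0$, is mapped to $w_{a,0}$.

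(ii) There is an $I_*>0$ such that, for every sequence $I_0,I_1,\dots$ in $(0,I_*]$, some $w_0$ has the following property. All its iterates exist, and the MIL for $w_k$ has Shannon information exactly $I_k$, for every $k$.

(iii) For each $a>0$ there is a constant $C_a$ with the following property. If $v$ is any bounded unimodal density with mode 0, and $n\ge2$, then some $w_0$ satisfies

$$\Delta(w_0,w_{a,0})\le C_a^n/n!\qquad\text{and}\qquad w_n=v.$$

**Proof:** **Step 1:** We invert one step of the iteration.

Put $\kappa=(1-\bar h^2)^{1/2}$. Let $\mathcal Q$ be the set of functions $q:\mathbf R\to[0,\bar h]$ that are nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$. For $q\in\mathcal Q$ define

$$Uq(\theta)=\exp\Big(-\Big|\int_0^\theta\sqrt{1-q^2}\Big|\Big),\qquad W[q]=\frac{Uq}{\int Uq}.$$

The function $Uq$ is Lipschitz with constant 1, and

$$e^{-|\theta|}\le Uq(\theta)\le e^{-\kappa|\theta|}.\tag{3.3.1}$$

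Example 1.3.1 applies to $W[q]$, with $u=\mathrm{sign}(\theta)\sqrt{1-q^2}$. So the MIL for $W[q]$ has $\sqrt\gamma=q$. Therefore

$$TW[q]\propto q\qquad\text{whenever }0<\textstyle\int q<\infty.\tag{3.3.2}$$

For $0\le h\le\bar h$, the operator $P_h=hU$ maps $\mathcal Q$ into itself. If $h>0$, then (3.3.2) gives

$$TW[P_hq]=W[q].\tag{3.3.3}$$

**Step 2:** We show that long products of the $P_h$ forget their argument.

On $[0,\bar h]$ the function $\sqrt{1-y^2}$ is Lipschitz with constant $1/\kappa$. Hence

$$\Delta(W[q],W[\tilde q])\le2\kappa^{-1}\|q-\tilde q\|_1.\tag{3.3.4}$$

Using (3.3.1) as well, for $\theta\ge0$ we get

$$|P_hq-P_h\tilde q|(\theta)\le\kappa^{-1}e^{-\kappa\theta}\int_0^\theta|q-\tilde q|.\tag{3.3.5}$$

Apply the same $j$ operators to $q$ and $\tilde q$, and let $E_j(\theta)$ be the integral over $[0,\theta]$ of the absolute difference of the results. By (3.3.1), $E_1\le1/\kappa$. Put $y(\theta)=(1-e^{-\kappa\theta})/\kappa^2$. Then (3.3.5) gives $E_{j+1}(\theta)\le\int_0^\theta E_j\,dy$. By induction,

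$$E_{j+1}\le\kappa^{-1}y^j/j!.$$

The negative half-line is the same. So $P_{h_0}\cdots P_{h_n}\mathcal Q$ has $L^1$ diameter at most

$$\epsilon_n=2\kappa^{-2n-1}/n!.\tag{3.3.6}$$

**Step 3:** We prove (i).

The sets in Step 2 decrease with $n$. So

$$Q(\mathbf h)=\lim_{n\to\infty}P_{h_0}\cdots P_{h_n}0$$

exists in $L^1$, uniformly over $\mathbf h\in[0,\bar h]^{\mathbf N}$, and depends continuously on $\mathbf h$. The approximants are even and uniformly Lipschitz, so $Q(\mathbf h)$ is an even continuous member of $\mathcal Q$. By (3.3.5),

$$Q(\mathbf h)=P_{h_0}Q(S\mathbf h),\qquad Q(\mathbf h)(0)=h_0.$$

Set $\Phi(\mathbf h)=W[Q(\mathbf h)]$. This is continuous in $\mathbf h$ by (3.3.4). When $h_0>0$, (3.3.3) gives $T\Phi(\mathbf h)=\Phi(S\mathbf h)$.

If all the entries are positive, the orbit of $\Phi(\mathbf h)$ has $\sqrt{\gamma_k}=Q(S^k\mathbf h)$ away from 0. It therefore determines every $h_k$, so $\Phi$ is one-to-one on $(0,\bar h]^{\mathbf N}$.

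Finally, for $h=\operatorname{sech}a$, the function $\operatorname{sech}(|\theta|+a)$ is fixed by $P_h$. By (3.3.6) it equals $Q(h,h,\dots)$. Hence $\Phi(h,h,\dots)=w_{a,0}$.

**Step 4:** We prove (ii).

For $\mathbf h\in[0,\bar h]^{\mathbf N}$, let $F(\mathbf h)$ be the Shannon information of the MIL for $\Phi(\mathbf h)$. It is continuous by (1.3.2), (3.3.1) and dominated convergence.

If $h_0=0$, then $\Phi(\mathbf h)$ is the Laplace density and $F(\mathbf h)=0$. If $h_0>0$, the MIL depends on $\theta$ and $F(\mathbf h)>0$. By compactness,

$$I_*=\min\{F(\mathbf h):h_0=\bar h\}>0.$$

Given $n$, put $h_j=\bar h$ for $j>n$. By the intermediate value theorem, choose $h_n,h_{n-1},\dots,h_0$ in turn so that $F(S^k\mathbf h)=I_k$ for $k\le n$.

As $n\to\infty$, any limit point of these sequences satisfies $F(S^k\mathbf h)=I_k$ for all $k$. Its entries are positive because every $I_k$ is positive. Take $w_0=\Phi(\mathbf h)$.

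**Step 5:** We prove (iii).

Use Steps 1 and 2 with $\bar h=h=\operatorname{sech}a$. Let $q=hv/\sup v$ and $w_0=W[P_h^{n-1}q]$. By (3.3.3), $w_{n-1}=W[q]$, and then (3.3.2) gives $w_n=v$. By (3.3.4) and (3.3.6),

$$\Delta(w_0,w_{a,0})\le2\kappa^{-1}\epsilon_{n-2}\le C_a^n/n!.\qquad\square$$

**Corollary 3.3.1.** Let $J=\mathbf R$, $r=1$ and $a>0$. Every $\Delta$-neighborhood of $w_{a,\mu}$ contains a compact invariant set on which $T$ is topologically conjugate to the shift on $[0,1]^{\mathbf N}$. In particular, it contains cycles of every period, and $T$ has infinite topological entropy on that set.

**Proof:** Reduce to $\lambda=1$ and $\mu=0$. Let $h=\operatorname{sech}a$ and take $\bar h\in(h,1)$. For small $\delta$, the map $\Phi$ sends the compact invariant set $[h-\delta,h+\delta]^{\mathbf N}$ continuously and injectively into the given neighborhood. □

## 3.4 Oscillation under Squared Error on an Interval

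One can avoid Theorem 3.1.1 by bounding the parameter space, so that Jeffreys' prior cannot be improper. We show that the iteration may then continue forever without converging.

**Theorem 3.4.1.** Let $r=2$, $J=[-A,A]$ and $3<2\lambda A^2\le5$. There is a pair with a symmetric prior $w^*$, and a weakly open neighborhood $\mathcal U$ of $w^*$ among the priors on $J$, such that the following hold.

(i) For each $w_0\in\mathcal U$ all the iterates exist. The even iterates converge uniformly to a density $v(\theta)$, and the odd iterates to $v(-\theta)$.

(ii) The two limits are equal if and only if $w_1$ is symmetric.

(iii) The priors $w_0$ for which the two limits differ form an open dense subset of $\mathcal U$.

**Proof:** Rescale so that $\lambda=\frac12$ and $3<A^2\le5$. A factor depending only on $\theta$ cancels from $p$ and $c$, so we may use $K(x,\theta)=e^{x\theta-x^2/2}$. Also, $\gamma(\theta)=\mathrm{Var}(X|\theta)$.

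Suppose $m$ has masses $1-\pi$ and $\pi$ at $x_1<x_2$. Then $p(\{x_2\}|\theta)=\frac12(1+\tanh(t\theta-b))$, where

$$t=\frac{x_2-x_1}2,\qquad b=\frac{t(x_1+x_2)}2-\frac12\log\frac{\pi}{1-\pi}.\tag{3.4.1}$$

Jeffreys' prior for this likelihood is

$$v_{t,b}(\theta)\propto\operatorname{sech}(t\theta-b),\qquad|\theta|\le A.$$

We write $E_t$ and $\mathrm{Var}_t$ for moments under $v_{t,0}$.

**Step 1:** We construct the pair.

Let $f(t)=E_t[\theta\tanh t\theta]-t$. As $t\downarrow0$, $f(t)/t\to A^2/3-1>0$. Also $f(A)<0$. So $f$ has a zero $t^*\in(0,A)$.

Since $y\operatorname{sech}^2y<\tanh y$ for $y>0$, we have $E_{t^*}[\theta^2\operatorname{sech}^2t^*\theta]<1$. Hence

$$f'(t^*)=E_{t^*}[\theta^2\operatorname{sech}^2t^*\theta]-\mathrm{Var}_{t^*}(\theta\tanh t^*\theta)-1<0.\tag{3.4.2}$$

Let $w^*=v_{t^*,0}$, and let $m^*$ put mass $\frac12$ at each of $\pm t^*$. The corresponding function $c^*$ is even. It satisfies $c^*(t^*)=1$ and $(c^*)'(t^*)=f(t^*)=0$.

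Let $\nu_j$ be the moments of $g=w^*/Z\propto\operatorname{sech}^2t^*\theta$ on $J$. Expanding $c^*(x)=e^{-x^2/2}\int_J\cosh(x\theta)\,g\,d\theta$ gives

$$\frac{e^{x^2/2}(c^*)'(x)}{x}=\sum_{j\ge0}\frac{\nu_{2j+2}-(2j+1)\nu_{2j}}{(2j+1)!}\,x^{2j}.\tag{3.4.3}$$

Since $g$ decreases on $[0,A]$, the ratio $\nu_{2j+2}/\nu_{2j}$ is at most its value for constant $g$, which is $A^2(2j+1)/(2j+3)$. As $A^2\le5$, the coefficients in (3.4.3) are nonpositive for $j\ge1$ and negative for $j\ge2$.

So the series has a negative derivative for $x>0$, and it vanishes at $t^*$. It follows that

$$c^*(x)<1\quad\text{for }x\ne\pm t^*,\qquad(c^*)''(\pm t^*)=E_{t^*}\theta^2-t^{*2}-1<0.\tag{3.4.4}$$

Thus $m^*$ is optimal for $w^*$, and $Tw^*=w^*$.

**Step 2:** We show that priors near $w^*$ have MILs with two outcomes.

For two-point measures, let $F_w(x_1,x_2,\pi)=\int\log Z\,dw$. Its partial derivatives are

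$$(1-\pi)c'(x_1),\qquad\pi c'(x_2),\qquad c(x_2)-c(x_1).$$

For $w=w^*$ they vanish at $(-t^*,t^*,\frac12)$. The second derivative there, in a direction $(\dot x_1,\dot x_2,\dot\pi)$, is

$$-\int(\dot Z/Z)^2\,dw^*+\tfrac12(c^*)''(t^*)(\dot x_1^2+\dot x_2^2),$$

where $\dot Z$ is the directional derivative of $Z$. By (3.4.4) this is negative unless $\dot x_1=\dot x_2=0$ and $\dot Z=0$, and these force $\dot\pi=0$. So the Hessian is negative definite on a small closed ball about the point.

Since $J$ is compact, $w\mapsto F_w$ is continuous from the weak topology to $C^2$ of this ball. Hence, for $w$ near $w^*$, the function $F_w$ has exactly one critical point in the ball, and this point depends continuously on $w$.

At the critical point, $c'(x_i)=0$ and $c(x_1)=c(x_2)$. The common value is 1, because $\int c\,dm=1$. Moreover, $c$ is close to $c^*$ in $C^2(J)$, increases to the left of $J$, and decreases to the right of $J$. By (3.4.4), $c\le1$ everywhere, with equality only at $x_1$ and $x_2$. So the two-point measure is optimal.

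By (1.2.3), any other optimal measure is carried by $\{x_1,x_2\}$ and has the same $Z$ on the support of $w$. Since $w$ is not a point mass, it has the same masses.

Consequently $Tw=v_{t(w),b(w)}$, where $t(\cdot)$ and $b(\cdot)$ are continuous near $w^*$. On the family $v_{t,b}$, the implicit function theorem shows that $T$ acts by a smooth map $(t,b)\mapsto(t',b')$ near $(t^*,0)$. By uniqueness this map commutes with reflection, so $b=0$ implies $b'=0$.

**Step 3:** We find a curve of cycles through the pair.

Put

$$G(t,b)=\int_J\frac{\theta\sinh t\theta-t\cosh t\theta}{\cosh(t\theta-b)\cosh(t\theta+b)}\,d\theta.$$

This is even in $b$, and $G(t,0)=f(t)\int_J\operatorname{sech}t\theta\,d\theta$. By (3.4.2), there is a smooth even function $\tau$, defined near 0, with $\tau(0)=t^*$ and $G(\tau(b),b)=0$.

Let $t=\tau(b)$ and $w=v_{t,b}$. Let $m$ have masses $e^{\pm b}/(2\cosh b)$ at $\pm t$. Then $Z\propto\cosh(t\theta+b)$, and

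$$\frac wZ\propto\frac1{\cosh(t\theta-b)\cosh(t\theta+b)}$$

is even in $\theta$. Hence $c(t)=c(-t)$. Also, $G(t,b)=0$ says that $c'(\pm t)=0$. So $m$ is the critical point of Step 2, and (3.4.1) gives

$$Tv_{\tau(b),b}=v_{\tau(b),-b}.\tag{3.4.5}$$

**Step 4:** We show that the direction transverse to this curve contracts.

When $b=0$, the new value $t'$ solves $t'=E_t[\theta\tanh t'\theta]$. Differentiating at $t^*$ gives $dt'/dt=-\rho$, where

$$\rho=\frac{\mathrm{Var}_{t^*}(\theta\tanh t^*\theta)}{1-E_{t^*}[\theta^2\operatorname{sech}^2t^*\theta]}=\frac{E_{t^*}[\theta^2\tanh^2t^*\theta]-t^{*2}}{1-E_{t^*}[\theta^2\operatorname{sech}^2t^*\theta]}.$$

The denominator minus the numerator is $1+t^{*2}-E_{t^*}\theta^2$, which is positive by (3.4.4). Hence $0<\rho<1$.

**Step 5:** We prove (i) and (ii).

Use the coordinates $z=t-\tau(b)$ and $b$. By (3.4.5), $z'$ vanishes when $z=0$. The function $b'+b$ vanishes when $z=0$, and also when $b=0$. So there are smooth functions $\phi$ and $\psi$ with

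$$z'=z\,\phi(z,b),\qquad b'=-b\,\big(1+z\,\psi(z,b)\big),\qquad\phi(0,0)=-\rho.$$

Choose a box $|z|,|b|\le\delta$ on which $|\phi|\le\rho_1<1$ and $|\psi|\le C$. Write $(z_k,b_k)$ for the coordinates of $w_k$, $k\ge1$. Take $\mathcal U$ so small that

$$|z_1|\le\delta,\qquad|b_1|\le\delta/2,\qquad\frac{C|z_1|}{1-\rho_1}\le\frac12.$$

By induction, $|z_k|\le\rho_1^{k-1}|z_1|$ and $|b_k|\le e^{1/2}|b_1|<\delta$. So the orbit stays in the box, $z_k\to0$, and

$$(-1)^{k-1}b_k\longrightarrow b_\infty=b_1\prod_{j\ge1}\big(1+z_j\psi(z_j,b_j)\big).$$

The product converges and is at least $\frac12$.

Thus the odd iterates tend to $v_{\tau(b_\infty),b_\infty}$, and the even iterates to its mirror image. The two limits agree exactly when $b_1=0$, that is, when $w_1$ is symmetric.

**Step 6:** We prove (iii).

The set $\{w\in\mathcal U:b(w)\ne0\}$ is open by continuity. Now suppose $b(w)=0$, and let $m$ be optimal for $w$. Change the two masses of $m$ slightly, keeping the points fixed, to get $\tilde m$. Put $\tilde w=(\tilde Z/Z)\,w$.

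The mass of $\tilde w$ is $\int c\,d\tilde m=1$. The function $c$ is the same for $(\tilde w,\tilde m)$ as for $(w,m)$, so $\tilde m$ is optimal for $\tilde w$. By (3.4.1), $b(\tilde w)\ne0$. Finally, $\tilde w$ can be made arbitrarily close to $w$ in total variation. □

**Remark:** One may hold the Bayes risk fixed instead of $\lambda$. Theorem 3.1.1 already covers this. The orbits of Theorem 3.3.1 have Bayes risk $1/\lambda$ at each step of their construction. The two priors in a cycle (3.4.5) are mirror images, so they have the same Bayes risk. These examples therefore occur in both versions of the iteration.

# Chapter 4. Discussion and Further Research

## 4.1 Discussion

The results show two different obstacles to finding a pair by iteration. Under absolute error, each step differentiates the prior, so fine details of the initial choice come to dominate. By Theorem 3.3.1(iii), near a pair with $a>0$, a relative error $\epsilon$ can produce any bounded unimodal prior with the same mode within $O(\log(1/\epsilon)/\log\log(1/\epsilon))$ steps.

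Under squared error with two outcomes, Jeffreys' prior and the optimality condition each contribute one factor $1/Z$. Successive likelihoods therefore enter the condition symmetrically. In the setting of Theorem 3.4.1, a small asymmetry in $w_1$ is reflected at each step and never removed.

## 4.2 Further Topics

Theorem 3.4.1 is local, and it covers only $3<2\lambda A^2\le5$. The upper bound is used only to verify (3.4.4). We have not determined whether, for large $\lambda A^2$, a pair with three or more outcomes can be attracting.

We have also not treated improper priors or vector parameters, and we do not know whether the exponential bound in Theorem 3.2.1(ii) can be made linear. Finally, averaging $Tw$ with $w$ would break the cycles (3.4.5). It would be useful to know when such a damped iteration converges.
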